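\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PZ}{\mathcal{P}_{\Z}}
\newcommand{\RegF}{\operatorname{G-Regret}^F_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Forgetting-Factor Regret for Online Zero-Sum Games with Unbounded Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the tracking of Nash equilibria (NEs) in online zero-sum games with strongly convex-strongly concave payoffs. Liu, Yan, Mei and Zhao proved that the forgetting-factor regret vanishes with the NE variation, provided that each player's gradient is uniformly Lipschitz in the opponent's strategy. We remove this condition. Smoothness of the payoff in each player's own strategy is shown to make the coupling almost bilinear at every scale, and we estimate the bilinear part and treat it implicitly. With $\min\{n_x,n_y\}+1$ gradients per round, where $n_x,n_y$ are the strategy dimensions, the regret vanishes whenever the variation does. If the variation is at most a known $V$, the asymptotic regret has the optimal order $V^2$, with a constant that is independent of the coupling. Among deterministic algorithms, this number of gradients is the least possible when $n_x\ne n_y$, and is within one of the least when $n_x=n_y$. For a single gradient per round, we show that bounded gradients can replace the Lipschitz condition, and that the optimal dimension-free regret is then of order $V^2\ln^4(1/V)$.
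\end{abstract}

\begin{IEEEkeywords}
Online zero-sum games, forgetting-factor regret, Nash equilibrium tracking, unbounded coupling, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{Z}{ero-sum} games describe decisions made against an opponent, and they underlie much of robust control and adversarial learning. One player chooses $x\in\X$ to lower a payoff $f(x,y)$, and the other chooses $y\in\Y$ to raise it. What separates such a game from two optimization problems is the coupling, that is, the dependence of each player's gradient on the other player's strategy.

In an online game the payoff $f_t$ changes with time, and $z_t=(x_t,y_t)$ must be chosen before anything about $f_t$ is observed. Regrets that weight all rounds equally are studied in \cite{Cardoso,Zhang22,VB}. To measure how well $z_t$ follows the current Nash equilibrium (NE) $z_t^*=(x_t^*,y_t^*)$, Liu, Yan, Mei and Zhao \cite{LYMZ}, building on \cite{LZY}, introduced
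\begin{align}
\RegF\triangleq\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t,y_t^*)-f_t(x_t^*,y_t)\big),\qquad \rho\in(0,1). \label{eq:regret}
\end{align}
Their Theorem~1 concerns payoffs that are $\mu$-strongly convex-strongly concave, are $L$-smooth in each variable separately, have interior NEs, and satisfy
\begin{equation}\label{eq:cross}
\begin{split}
\|\nabla_xf_t(x,y)-\nabla_xf_t(x,y')\|&\le L_\times\|y-y'\|,\\
\|\nabla_yf_t(x,y)-\nabla_yf_t(x',y)\|&\le L_\times\|x-x'\|.
\end{split}
\end{equation}
It shows that projected gradient descent-ascent, with a step size below $2\mu/(\mu L+L_\times^2)$, has $\RegF=o(1)$ whenever $V_t\triangleq\|z_t^*-z_{t-1}^*\|=o(1)$. For $V_t\le V$, its bound is asymptotically of order $V$. Remark~1 of \cite{LYMZ} regards \eqref{eq:cross} as crucial for NE seeking.

Sharper bounds under \eqref{eq:cross} follow from the literature. The contraction factor used in \cite{LYMZ} appears in \cite{ZAK} and is refined in \cite{LCY}, and every contractive method tracks a moving solution \cite{HSG,MBD}. Combining these facts gives an asymptotic regret of order
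\begin{align}
\Big(\frac L\mu+\frac{L_\times^2}{\mu^2}\Big)^2\frac{LV^2}{1-\rho}
\qquad\text{or}\qquad
\Big(\frac{L+L_\times}{\mu}\Big)^2\frac{LV^2}{1-\rho} \label{eq:known}
\end{align}
for descent-ascent and for the extragradient method \cite{MOP}, respectively. Both grow without limit in $L_\times$, as does the dimension-free complexity of static games \cite{ZHZ,NL}. The guarantees for cutting-plane methods \cite{NOR} grow with the size of the gradients, and the time-averaged tracking bounds of \cite{DMSV} also need bounded gradients. The exact resolvent contracts without such constants \cite[Example~2.2]{HSG}, but evaluating it means solving a regularized copy of the full nonlinear game.

The dependence on \eqref{eq:cross} is visible even when nothing varies.

{\em Example:} Let $\X=\Y=[-1,1]$ and, for all $t$,
\begin{align}
f_t(x,y)=\tfrac12x^2-\tfrac12y^2+\tfrac16\,xy\ln(x^2+y^2),\qquad f_t(0,0)=0. \label{eq:example}
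\end{align}
With $r^2=x^2+y^2$, we have $\partial_x^2(xy\ln r^2)=(xy/r^2)(6-4x^2/r^2)\in[-3,3]$, and likewise for $y$. Hence $\mu=1/2$ and $L=3/2$ are valid, the gradient is continuous, and the NE is the origin. However, $\|\nabla f_t\|/r\to\infty$ as $r\to0$. For every constant step size, a descent-ascent step taken close enough to the origin therefore at least doubles the distance to it. Unless an iterate lands exactly on the NE, $\RegF$ does not tend to zero.

This raises two questions:
\begin{itemize}
\item[(i)] whether $\RegF=o(1)$ can be guaranteed with no restriction on the coupling, and at what rate, and
\item[(ii)] how many gradients per round such a guarantee requires.
\end{itemize}
Writing $n=\min\{n_x,n_y\}$, we give the following answers.
\begin{itemize}
\item With $n+1$ gradients per round, condition \eqref{eq:cross} can be deleted (Theorem~\ref{thm:main}). The regret vanishes whenever $V_t$ does, and no knowledge of $V_t$ is needed for this. With $n+2$ gradients and a known $V$, we obtain \eqref{eq:known} with $L_\times$ replaced by zero, up to a factor $\ln^2(2L/\mu)$ and a constant determined by the strategy sets.
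\item With one gradient per round, \eqref{eq:cross} can be weakened to boundedness of the gradients, and the asymptotic regret is $O(V^2\ln^4(1/V))$ (Theorem~\ref{thm:single}). This covers every instance of \cite[Theorem~1]{LYMZ}, with the same feedback, as well as \eqref{eq:example}.
\item If $n_x\neq n_y$, no deterministic algorithm with $n$ gradients per round can track under arbitrary coupling, however fast $V_t$ decays. If $n_x=n_y$, the same is true of $\max\{n-1,1\}$ gradients (Theorem~\ref{thm:queries}).
\item The factor $\ln^4(1/V)$ is optimal among dimension-free bounds for deterministic algorithms with one gradient per round (Theorem~\ref{thm:log}).
\end{itemize}

Several tools are borrowed. The implicit treatment of a bilinear coupling term is the idea of competitive gradient descent \cite{SA}. That method uses the mixed Hessian, which in our setting need not exist or be bounded. Our correction step is that of Tseng \cite{Tseng}, and searching for the step size on a model follows \cite{MS}. That separate smoothness yields joint smoothness up to a logarithm is a classical phenomenon associated with Bernstein and Zygmund \cite{Zygmund,Krantz}; we prove the finite-difference version that we need. The lower bounds use resisting oracles \cite{NY}, and the chain of orthogonal directions in Theorem~\ref{thm:log} is similar in spirit to \cite{GE}.

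Section~II states the problem and the key lemmas. Section~III presents the algorithms, and Section~IV the lower bounds. Section~V works out an example, and Section~VI concludes. Proofs are collected in the Appendices.

{\em Notation.} Vector norms are Euclidean, and matrix norms are spectral. We write $\Z=\X\times\Y$, and $\PZ$ for the projection onto $\Z$. For $B\in\R^{n_x\times n_y}$, the skew-symmetric map $J(B)$ is given by $J(B)(u,v)=(Bv,-B^\top u)$.

\section{Problem Formulation}
Let $f_t:\X\times\Y\to\R$, $t=0,1,\ldots$, where $\X\subset\R^{n_x}$ and $\Y\subset\R^{n_y}$. After exchanging the players and negating the payoff if necessary, we have $n=n_y\le n_x$. Put $F_t=(\nabla_xf_t,-\nabla_yf_t)$.

\begin{definition}[$m$-gradient algorithm]
In round $t$, an $m$-gradient algorithm plays $z_t\in\Z$ and then evaluates $F_t$ at no more than $m$ points of $\Z$. Each play and each query is a deterministic function of the earlier answers. Past payoffs cannot be queried again. Performance is measured by \eqref{eq:regret}.
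\end{definition}

We keep the first three assumptions of \cite{LYMZ}. The interior points required below exist automatically in its Theorem~1.

\begin{assumption}\label{ass:set}
$\X$ and $\Y$ are compact convex sets with nonempty interiors.
\end{assumption}
\begin{assumption}\label{ass:strong}
Every $f_t(\cdot,y)$ is $\mu_x$-strongly convex, and every $f_t(x,\cdot)$ is $\mu_y$-strongly concave, where $\mu_x,\mu_y>0$.
\end{assumption}
\begin{assumption}\label{ass:smooth}
Every $f_t$ is differentiable. The maps $\nabla_xf_t(\cdot,y)$ and $\nabla_yf_t(x,\cdot)$ are Lipschitz with constants $L_x\ge\mu_x$ and $L_y\ge\mu_y$, respectively.
\end{assumption}

Let $\mu=\min\{\mu_x,\mu_y\}$ and $L=\max\{L_x,L_y\}$. Let $D$ be the diameter of $\Z$. Choose $\delta>0$ such that each of $\X,\Y$ contains a closed ball of radius $\delta$, and set $\chi=D/\delta$. Each $f_t$ has exactly one NE \cite[Lemma~1]{LYMZ}.

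We next describe how the coupling is measured at $z=(x,y)\in\Z$ on a scale $h\in(0,D]$, omitting the index $t$. Let $y_c$ be the center of a ball of radius $\delta$ in $\Y$. Take an orthonormal basis $e^1,\ldots,e^n$ of $\R^n$ such that $y_c-y$ is a nonnegative multiple of $\sum_je^j$, and put
\[
v^j=\frac hD\,(y_c+\delta e^j-y),\qquad j=1,\ldots,n.
\]
By convexity, $y+v^j\in\Y$. In this basis, the matrix with columns $v^j$ is $(h/D)(\delta I+\gamma\mathbf 1\mathbf 1^\top)$ for some $\gamma\ge0$, so its singular values are at least $h/\chi$. The {\em secant matrix} $B$ is defined by
\begin{align}
Bv^j=\nabla_xf(x,y+v^j)-\nabla_xf(x,y),\qquad j=1,\ldots,n. \label{eq:secant}
\end{align}

Two lemmas take the place of \eqref{eq:cross}. The first says that the two cross-gradient increments are nearly adjoint, however large they are. (Nearly adjoint nonlinear maps also occur in the theory of twisted sums \cite{KP}.) The second says that the secant matrix captures the coupling up to an error governed by $L$ alone.

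\begin{lemma}\label{lem:adjoint}
Let Assumptions~\ref{ass:set}--\ref{ass:smooth} hold. For $u\in\X-x$ and $v\in\Y-y$, define
\[
a(v)=\nabla_xf(x,y+v)-\nabla_xf(x,y),\qquad b(u)=\nabla_yf(x+u,y)-\nabla_yf(x,y).
\]
Then
\begin{align}
|\ip{a(v)}{u}-\ip{b(u)}{v}|\le\tfrac L2\big(\|u\|^2+\|v\|^2\big). \label{eq:adjoint}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:model}
Let Assumptions~\ref{ass:set}--\ref{ass:smooth} hold, and consider either of the following cases.
\begin{itemize}
\item[(a)] $h\in(0,D]$, $B$ is given by \eqref{eq:secant}, and $\Lambda=9\chi^3\sqrt n\,L$.
\item[(b)] $\|F\|\le G$ on $\Z$, $h=D$, $B=0$, and $\Lambda=9\chi^2(L+G/D)$.
\end{itemize}
Then every $z'\in\Z$ with $r=\|z'-z\|>0$ satisfies
\begin{align}
\|F(z')-F(z)-J(B)(z'-z)\|\le\Lambda r\big(1+|\ln(r/h)|\big). \label{eq:model}
\end{align}
\end{lemma}
{\it Proof of Lemmas \ref{lem:adjoint} and \ref{lem:model}:} See Appendix~\ref{app:lemmas}.

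The payoff \eqref{eq:example} shows that the logarithm in \eqref{eq:model} cannot be dropped.

\section{First-Order Online Algorithms}
\subsection{Secant Descent-Ascent under Arbitrary Coupling}
Let $B_t$ be the secant matrix of $f_t$ at $z_t$ on a scale $h_t\in(0,D]$, let $J_t=J(B_t)$, and let $\Lambda$ be as in Lemma~\ref{lem:model}(a). Define
\begin{align}
K\triangleq\Lambda/\mu\ge9,\qquad \ell_h(r)\triangleq\ln(5K)+|\ln(r/h)|. \label{eq:ell}
\end{align}
For $\alpha>0$, let $p_t(\alpha)$ be the point $p\in\Z$ with
\begin{align}
p=\PZ\big(z_t-\alpha[F_t(z_t)+J_t(p-z_t)]\big). \label{eq:step}
\end{align}
This is a strongly monotone affine variational inequality, so its solution exists and is unique. Solving it requires no further access to $f_t$. When the constraints are inactive, $p=z_t-\alpha(I+\alpha J_t)^{-1}F_t(z_t)$. We count gradient evaluations only, and assume that gradients and solutions of \eqref{eq:step} are exact.

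The right step size depends on the unknown distance to the NE through the logarithm in \eqref{eq:model}. Algorithm~\ref{alg:one} estimates this logarithm by a trial step, and uses $n+1$ gradients per round.

\begin{algorithm}[htbp]
\caption{Secant Descent-Ascent}\label{alg:one}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $z_0\in\Z$ and scales $h_t\in(0,D]$.
\FOR{$t=0,1,\ldots$}
\STATE model calculation: play $z_t$, and obtain $F_t(z_t)$ and $J_t$.
\STATE trial step: $s_t=\|p_t(1/\Lambda)-z_t\|$. If $s_t=0$, set $z_{t+1}=z_t$ and end the round.
\STATE descent-ascent: $z_{t+1}=p_t(\alpha_t)$, where $\alpha_t=\mu/\big(4\Lambda\,\ell_{h_t}(s_t)\big)^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:two} spends one more gradient in order to take longer steps. Its step size exists, and can be found by bisection without queries (Appendix~\ref{app:upper}).

\begin{algorithm}[htbp]
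\caption{Secant Descent-Ascent with Correction}\label{alg:two}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $z_0\in\Z$ and scales $h_t\in(0,D]$.
\FOR{$t=0,1,\ldots$}
\STATE model calculation and trial step: as in Algorithm~\ref{alg:one}.
\STATE step search: find $\alpha_t>0$ such that $p=p_t(\alpha_t)$ satisfies
\[
\tfrac13\le\alpha_t\Lambda\,\ell_{h_t}(\|p-z_t\|)\le\tfrac12.
\]
\STATE correction: $z_{t+1}=\PZ\big(p-\alpha_t[F_t(p)-F_t(z_t)-J_t(p-z_t)]\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:set}--\ref{ass:smooth} hold, and let every $z_t^*$ be an interior point of $\Z$. Put $k=2$ for Algorithm~\ref{alg:one} and $k=1$ for Algorithm~\ref{alg:two}. Define $r_0=\|z_0-z_0^*\|$ and
\begin{align}
r_{t+1}=\Big(1-\big(24K\ell_{h_t}(r_t)\big)^{-k}\Big)r_t+V_{t+1}, \label{eq:rec}
\end{align}
where the first term is zero if $r_t=0$. Then
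\begin{align}
\|z_t-z_t^*\|\le r_t,\qquad \RegF\le\frac L2\sum_{t=1}^T\rho^{T-t}r_t^2. \label{eq:main}
\end{align}
In particular, the following statements hold.
\begin{itemize}
\item[(i)] Let $h_t=h$ for any fixed $h\in(0,D]$. If $V_t=o(1)$, then $\RegF=o(1)$. If $\limsup_tV_t\le V$ with $V>0$, then
\begin{align}
\limsup_{T\to\infty}\RegF\le\frac{LV^2}{2(1-\rho)}\big(384K\ell_h(V)\big)^{2k}. \label{eq:limsup}
\end{align}
\item[(ii)] Let bounds $\bar V_t\ge V_t$ be known. Put $q=1-(24K\ln(5K))^{-k}$, $h_0=D$ and $h_{t+1}=\min\{D,qh_t+\bar V_{t+1}\}$. Then
\begin{align}
\RegF\le\frac L2\sum_{t=1}^T\rho^{T-t}\Big(q^tD+\sum_{i=1}^tq^{t-i}\bar V_i\Big)^2. \label{eq:tuned}
\end{align}
\end{itemize}
\end{theorem}
{\it Proof:} See Appendix~\ref{app:upper}.

\begin{remark}
Since $K=9\chi^3\sqrt n\,L/\mu$, none of these bounds involves the coupling or the size of the gradients. For $h=V$, Algorithm~\ref{alg:two} has asymptotic regret $O\big((K\ln K)^2LV^2/(1-\rho)\big)$, and a wrong guess of $V$ costs only a logarithmic factor. For weakly coupled games, \eqref{eq:known} has the better constant.

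The order $V^2/(1-\rho)$ is optimal for small $V$, even without coupling. Fix two interior points at distance $V$, and in each round center an uncoupled quadratic payoff at the one farther from $z_t$. Every gap is then at least $\mu V^2/8$.
\end{remark}

\subsection{A Single Gradient per Round}
If the gradients are bounded, the secant queries can be omitted. With $J_t=0$, \eqref{eq:step} is an ordinary projection, and Algorithm~\ref{alg:one} becomes projected gradient descent-ascent with a data-dependent step size.

\begin{theorem}\label{thm:single}
In addition to the hypotheses of Theorem~\ref{thm:main}, let $\|F_t\|\le G$ on $\Z$ for all $t$. Run either algorithm with $J_t=0$, $h_t=D$ and $\Lambda=9\chi^2(L+G/D)$. Then \eqref{eq:main} and statement (i) of Theorem~\ref{thm:main} hold with $K=\Lambda/\mu$. Thus, for small $V$, Algorithm~\ref{alg:one} uses only $F_t(z_t)$ and achieves
\[
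\limsup_{T\to\infty}\RegF=O\Big(\frac{V^2\ln^4(D/V)}{1-\rho}\Big),
\]
with a constant depending only on $\mu$, $L$, $G/D$ and $\chi$. Algorithm~\ref{alg:two} uses two gradients per round and achieves the same bound with $\ln^2$ in place of $\ln^4$.
\end{theorem}
{\it Proof:} See Appendix~\ref{app:upper}.

\begin{remark}
Under the hypotheses of \cite[Theorem~1]{LYMZ} we have $F_t(z_t^*)=0$, so $G=(L+L_\times)D$ is valid. By \eqref{eq:example}, the hypotheses of Theorem~\ref{thm:single} are therefore strictly weaker.

In both theorems, the bound $\|z_t-z_t^*\|\le r_t$ also holds for NEs on the boundary. By \eqref{eq:gap}, the regret bound in \eqref{eq:main} then acquires the term $\sum_t\rho^{T-t}\|F_t(z_t^*)\|r_t$. Hence the conclusion $\RegF=o(1)$ of Theorem~\ref{thm:single} needs no interior condition.
\end{remark}

\section{Lower Bounds}
The secant queries of Theorem~\ref{thm:main} cannot be avoided. With fewer queries, the worst-case regret stays bounded away from zero, no matter how slowly the NE moves.

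\begin{theorem}\label{thm:queries}
Let $\X,\Y$ satisfy Assumption~\ref{ass:set}. Suppose that $m=1$, or that $m\le\min\{n_x,n_y\}$ and $m<\max\{n_x,n_y\}$. For every positive sequence $\{\bar V_t\}_{t\ge0}$ and every $m$-gradient algorithm, there are quadratic payoffs satisfying Assumptions~\ref{ass:strong} and~\ref{ass:smooth}, with interior NEs and $V_t\le\bar V_t$, such that
\[
\limsup_{T\to\infty}\RegF\ge\frac{\mu D^2}{32(1-\rho)}.
\]
This remains true if queries may lie outside $\Z$ and also return payoff values.
\end{theorem}
{\it Proof:} See Appendix~\ref{app:queries}.

By Theorems~\ref{thm:main} and~\ref{thm:queries}, the least number of gradients per round that permits tracking under arbitrary coupling is exactly $n+1$ if $n_x\neq n_y$ or $n=1$. In the remaining case $n_x=n_y\ge2$, it is $n$ or $n+1$, and we do not determine which.

The next theorem concerns the logarithmic factor in Theorem~\ref{thm:single}.

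\begin{theorem}\label{thm:log}
Let $\mu_x=\mu_y=\mu<L=L_x=L_y$ and $G\ge9L$. There are $c,V_0>0$, depending only on $L/\mu$, with the following property. Let $0<V\le V_0$ and $T\ge1$, and let $\X=\Y$ be the unit ball of $\R^n$ with $n\ge3T+4$. For every $1$-gradient algorithm there are payoffs $f_0,\ldots,f_T$ satisfying the hypotheses of Theorem~\ref{thm:single}, with $V_t\le V$, such that
\[
\RegF\ge c\,\mu V^2\ln^4(1/V)\,\frac{1-\rho^T}{1-\rho}.
\]
\end{theorem}
{\it Proof:} See Appendix~\ref{app:log}.

For unit balls, $\chi=2\sqrt2$ in every dimension. Moreover, $r_t$ is dominated by the solution of \eqref{eq:rec} with $r_0=D$ and $V_t=V$, so Theorem~\ref{thm:single} is uniform over dimensions and payoffs. As $T\to\infty$, the best dimension-free guarantee with one gradient per round is therefore $\Theta\big(V^2\ln^4(1/V)/(1-\rho)\big)$. A second gradient strictly improves this order.

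\section{An Illustrative Example}
The mechanism can be seen in closed form. Take the scalar game simulated in \cite{LYMZ}, with its coupling coefficient $1/10$ replaced by an arbitrary sequence $b_t$:
\[
f_t(x,y)=\tfrac12(x-x_t^*)^2+b_t(x-x_t^*)(y-y_t^*)-\tfrac12(y-y_t^*)^2.
\]
Let $\alpha\in(0,1)$, and suppose that the constraints are inactive. A descent-ascent step multiplies the distance to $z_t^*$ by $\sqrt{(1-\alpha)^2+\alpha^2b_t^2}$, which exceeds one for large $|b_t|$. One secant query gives $B_t=b_t$, and the step \eqref{eq:step} multiplies the distance by $(1-\alpha)/\sqrt{1+\alpha^2b_t^2}\le1-\alpha$.

Without that query, the answer $F_t(z)$ only places $z_t^*$ on the circle whose diameter joins $z$ and $z-F_t(z)$. Any two candidate NEs that are not collinear with $z$ lie on a common circle through $z$, and an arbitrarily small drift destroys collinearity. This is the case $m=1$ of Theorem~\ref{thm:queries}.

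\section{Conclusion}
The cross-gradient Lipschitz condition is not needed for vanishing forgetting-factor regret. It can be dropped if $\min\{n_x,n_y\}+1$ gradients are available in each round, and the regret bounds are then independent of the coupling. With one gradient per round, it can be replaced by boundedness of the gradients, at a dimension-free cost of order $\ln^4(1/V)$. Open questions include the exact query threshold for $n_x=n_y\ge2$, the best dependence on $\chi$ and $n$, lower bounds for randomized algorithms, and the effect of noisy gradients.

\appendices
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{lemma}{0}

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:basic}
Let $f$ satisfy Assumptions~\ref{ass:set}--\ref{ass:smooth}, with NE $z^*$. For all $z,z'\in\Z$,
\begin{align}
&\ip{F(z^*)}{z-z^*}\ge0,\qquad \ip{F(z)-F(z')}{z-z'}\ge\mu\|z-z'\|^2, \label{eq:mono}\\
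&\tfrac\mu2\|z-z^*\|^2\le f(x,y^*)-f(x^*,y)\le\ip{F(z^*)}{z-z^*}+\tfrac L2\|z-z^*\|^2. \label{eq:gap}
\end{align}
\end{lemma}
{\it Proof:} The first inequality is the optimality condition of the two players. Strong convexity and strong concavity at $z$ give
\[
\ip{F(z)}{z-z'}\ge f(x,y')-f(x',y)+\tfrac\mu2\|z-z'\|^2.
\]
Adding the same inequality with $z$ and $z'$ exchanged completes \eqref{eq:mono}. Finally, $z\mapsto f(x,y^*)-f(x^*,y)$ is $\mu$-strongly convex and $L$-smooth, with value $0$ and gradient $F(z^*)$ at $z^*$. This gives \eqref{eq:gap}.\hfill$\blacksquare$

\begin{lemma}\label{lem:compare}
Let $\ell=\ell_h$. If $r,s>0$ satisfy $s\le5Kr\ell(r)$ and $r\le5Ks\ell(s)$, then $\ell(r)\le4\ell(s)$ and $\ell(s)\le4\ell(r)$.
\end{lemma}
{\it Proof:} Let $\ell_+$ and $\ell_-$ be the larger and the smaller of $\ell(r),\ell(s)$. Then
\[
\ell_+-\ell_-\le|\ln(r/s)|\le\ln(5K)+\ln\ell_+\le\ell_-+\ell_+/2,
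\]
so $\ell_+\le4\ell_-$.\hfill$\blacksquare$

\begin{lemma}\label{lem:skew}
Let $\zeta=(\xi,\eta)$ with $\xi\neq0$ and $\eta\ne0$, and let $w\perp\zeta$. There is a matrix $B$ with $J(B)\zeta=w$ and $\|B\|\le\sqrt2\,\|w\|/\min\{\|\xi\|,\|\eta\|\}$.
\end{lemma}
{\it Proof:} Write $w=(a,-b)$, so that $\ip a\xi=\ip b\eta$. The matrix
\[
B=\frac{a\eta^\top}{\|\eta\|^2}+\frac{\xi b^\top}{\|\xi\|^2}\Big(I-\frac{\eta\eta^\top}{\|\eta\|^2}\Big)
\]
satisfies $B\eta=a$, $B^\top\xi=b$ and $\|B\|\le\|a\|/\|\eta\|+\|b\|/\|\xi\|$.\hfill$\blacksquare$

\section{Proofs of the Lemmas in Section II}\label{app:lemmas}
{\it Proof of Lemma~\ref{lem:adjoint}:} Let
\[
M=f(x+u,y+v)-f(x+u,y)-f(x,y+v)+f(x,y).
\]
For each $y'\in\Y$, convexity and smoothness in $x$ give
\[
0\le f(x+u,y')-f(x,y')-\ip{\nabla_xf(x,y')}{u}\le\tfrac L2\|u\|^2.
\]
Subtracting the cases $y'=y+v$ and $y'=y$ yields $|M-\ip{a(v)}u|\le\frac L2\|u\|^2$. The same argument in the second variable yields $|M-\ip{b(u)}v|\le\frac L2\|v\|^2$. The triangle inequality gives \eqref{eq:adjoint}.\hfill$\blacksquare$

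{\it Proof of Lemma~\ref{lem:model}:} Put $\tilde a(v)=a(v)-Bv$ and $\tilde b(u)=b(u)-B^\top u$. These maps also satisfy \eqref{eq:adjoint}. For $r\in(0,D]$, let
\[
U_r=\frac rD(\X-x),\qquad W_r=\frac rD(\Y-y).
\]
These are subsets of $\X-x$ and $\Y-y$. Their elements have norm at most $r$, and each contains a ball of radius $r/\chi$. Consequently,
\begin{align}
\|g\|\le\frac\chi r\sup_{u\in U_r}|\ip gu|\quad\text{for all }g\in\R^{n_x}, \label{eq:norming}
\end{align}
and likewise for $W_r$. Define
\[
\phi(r)=r^{-2}\sup_{u\in U_r,\,v\in W_r}\max\big\{|\ip{\tilde a(v)}u|,\ |\ip{\tilde b(u)}v|\big\}.
\]

We first bound $\phi(h)$. In case (a), $v^j\in W_h$ and $\tilde a(v^j)=0$. For $u\in U_h$, \eqref{eq:adjoint} therefore gives $|\ip{\tilde b(u)}{v^j}|\le Lh^2$ for all $j$. The bound on the singular values of $[v^1,\ldots,v^n]$ then gives $\|\tilde b(u)\|\le\chi\sqrt n\,Lh$. Using \eqref{eq:adjoint} again,
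\[
\phi(h)\le(\chi\sqrt n+1)L\le2\chi\sqrt n\,L.
\]
In case (b), $\|\tilde a\|$ and $\|\tilde b\|$ are at most $2G$, so $\phi(h)=\phi(D)\le2G/D$.

We next change the scale. Let $\theta\in[\exp(-1),1]$, $u\in U_r$ and $v\in W_r$. Applying \eqref{eq:adjoint} to $(u,\theta v)$ and dividing by $\theta r^2$ gives
\[
\left|\frac{\ip{\tilde a(\theta v)}{\theta u}}{(\theta r)^2}-\frac{\ip{\tilde b(u)}v}{r^2}\right|\le\frac L2\Big(\theta+\frac1\theta\Big)\le2L.
\]
Applying it to $(\theta u,v)$ gives the corresponding bound with the roles of $\tilde a$ and $\tilde b$ exchanged. The pairs $(\theta u,\theta v)$ exhaust $U_{\theta r}\times W_{\theta r}$. Hence each of $\phi(r)$ and $\phi(\theta r)$ is at most the other plus $2L$. At most $1+|\ln(r/h)|$ such steps lead from $h$ to $r$, so
\begin{align}
\phi(r)\le\phi(h)+2L\big(1+|\ln(r/h)|\big). \label{eq:phi}
\end{align}

Finally, let $z'-z=(u,v)$ have norm $r$. For $v'\in W_r$, \eqref{eq:norming} gives $\|\tilde a(v')\|\le\chi r\phi(r)$. By \eqref{eq:adjoint}, it follows that $|\ip{\tilde b(u)}{v'}|\le r^2(L+\chi\phi(r))$. The version of \eqref{eq:norming} for $W_r$ now yields $\|\tilde b(u)\|\le\chi r(L+\chi\phi(r))$. By symmetry, $\|\tilde a(v)\|$ obeys the same bound. We have
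\begin{align*}
&F(z')-F(z)-J(B)(u,v)\\
&\quad=\big(\tilde a(v),-\tilde b(u)\big)+\big(\nabla_xf(z')-\nabla_xf(x,y+v),\ \nabla_yf(x+u,y)-\nabla_yf(z')\big),
\end{align*}
and the last vector has norm at most $Lr$ by Assumption~\ref{ass:smooth}. By \eqref{eq:phi} and $\chi\ge1$, the total norm is at most
\[
Lr+\sqrt2\,\chi r\big(L+\chi\phi(r)\big)\le\chi^2\big(6L+\tfrac32\phi(h)\big)\,r\big(1+|\ln(r/h)|\big).
\]
Inserting the two bounds on $\phi(h)$ proves \eqref{eq:model}.\hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:single}}\label{app:upper}
The argument uses only the skew-symmetry of $J_t$ and the bound \eqref{eq:model}, so it covers both theorems. Fix a round and drop the index $t$. Write $\ell=\ell_h$, $d=\|z-z^*\|$, and $z^+$ for the next iterate. Let
\[
E(w)=F(w)-F(z)-J(w-z).
\]
By Lemma~\ref{lem:model}, $\|E(w)\|\le\Lambda r\ell(r)$ when $r=\|w-z\|>0$.

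Let $p=p(\alpha)$. Equation \eqref{eq:step} is equivalent to
\begin{align}
\ip{p-z+\alpha[F(z)+J(p-z)]}{p-w}\le0\quad\text{for all }w\in\Z. \label{eq:vi}
\end{align}
We take $w=z^*$ and write the square bracket in two ways. First, it equals $F(z^*)-E(z^*)+J(p-z^*)$. Skew-symmetry and \eqref{eq:mono} then give
\[
\|p-z^*\|^2\le\ip{z-z^*+\alpha E(z^*)}{p-z^*},
\]
so $\|p-z^*\|\le\|z-z^*+\alpha E(z^*)\|$. If $d=0$, this shows that $p=z$, and both algorithms set $z^+=z^*$. Assume henceforth that $d>0$. Since $\ip{E(z^*)}{z-z^*}\le-\mu d^2$ by \eqref{eq:mono}, we obtain
\begin{align}
\|p-z^*\|^2\le\big(1-2\alpha\mu+\alpha^2\Lambda^2\ell(d)^2\big)d^2. \label{eq:first}
\end{align}
Second, the bracket equals $F(p)-E(p)$, and $\ip{F(p)}{p-z^*}\ge\mu\|p-z^*\|^2$. Hence
\begin{align}
\alpha\mu\|p-z^*\|^2\le\ip{z-p+\alpha E(p)}{p-z^*}. \label{eq:second}
\end{align}
In particular, $s=\|p-z\|$ is positive for every $\alpha>0$. The Cauchy--Schwarz and triangle inequalities give
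\begin{align}
d\le s+\frac{s\,(1+\alpha\Lambda\ell(s))}{\alpha\mu}. \label{eq:dist}
\end{align}

We claim that both algorithms satisfy
\begin{align}
\|z^+-z^*\|\le d-\psi_h(d),\qquad \psi_h(r)\triangleq r\big(24K\ell_h(r)\big)^{-k},\quad\psi_h(0)\triangleq0. \label{eq:contract}
\end{align}

{\em Algorithm~\ref{alg:one}.} Let $s$ be the length of the trial step, for which $\alpha=1/\Lambda$. By \eqref{eq:first}, $s\le d+(1+\ell(d))d\le3d\ell(d)$. By \eqref{eq:dist}, $d\le3Ks\ell(s)$. Lemma~\ref{lem:compare} shows that $\ell(s)$ and $\ell(d)$ are within a factor $4$ of each other. The step size $\alpha=\mu/(4\Lambda\ell(s))^2$ therefore satisfies
\[
\alpha\Lambda^2\ell(d)^2\le\mu,\qquad \frac{\alpha\mu}2\ge\frac1{512K^2\ell(d)^2}\ge\big(24K\ell(d)\big)^{-2}.
\]
Now \eqref{eq:first} gives $\|z^+-z^*\|\le\sqrt{1-\alpha\mu}\,d\le(1-\alpha\mu/2)d$, which proves \eqref{eq:contract} with $k=2$.

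{\em Algorithm~\ref{alg:two}.} We first check that the step size exists. The map $\alpha\mapsto p(\alpha)$ has a closed graph and takes values in a compact set, so it is continuous. Thus $\omega(\alpha)=\alpha\Lambda\ell(\|p(\alpha)-z\|)$ is continuous, and $\omega(1/\Lambda)>1$. From \eqref{eq:vi} with $w=z^*$,
\[
\alpha\mu d^2\le\alpha\ip{F(z)}{z-z^*}\le\big((1+\alpha\|J\|)D+\alpha\|F(z)\|\big)\|p(\alpha)-z\|.
\]
For $\alpha\le1/\Lambda$, the length $\|p(\alpha)-z\|$ therefore lies between a positive multiple of $\alpha$ and $D$. Hence $\omega(\alpha)\to0$ as $\alpha\to0$. By continuity, bisection on $(0,1/\Lambda]$ reaches $\omega(\alpha)\in[1/3,1/2]$ in finitely many steps.

For this $\alpha$, let $s=\|p-z\|$ and $\hat z=p-\alpha E(p)$. Then $\|\hat z-p\|\le s/2$ and $z^+=\PZ(\hat z)$. By nonexpansiveness of the projection and \eqref{eq:second},
\begin{align*}
\|z^+-z^*\|^2\le\|\hat z-z^*\|^2
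&=d^2-s^2+\|\hat z-p\|^2-2\ip{z-\hat z}{p-z^*}\\
&\le d^2-\tfrac34s^2-2\alpha\mu\|p-z^*\|^2\\
&\le(1-\alpha\mu)d^2.
\end{align*}
The last line uses $2\alpha\mu\le1/K<3/4$ and $d^2\le2s^2+2\|p-z^*\|^2$. The second line also shows that $s\le2d$. Since $\alpha\mu\ge1/(3K\ell(s))$, \eqref{eq:dist} gives $d\le s+\frac92Ks\ell(s)\le5Ks\ell(s)$. By Lemma~\ref{lem:compare}, $\alpha\mu/2\ge1/(24K\ell(d))$. This proves \eqref{eq:contract} with $k=1$.

{\em Tracking bounds.} For $r\neq h$,
\[
\psi_h'(r)=\big(24K\ell(r)\big)^{-k}\big(1\pm k/\ell(r)\big)\in(0,1),
\]
because $\ell\ge\ln45>3$. Thus $\psi_h$ and $r\mapsto r-\psi_h(r)$ are continuous and strictly increasing, and $\psi_h$ maps $[0,\infty)$ onto itself. With $d_t=\|z_t-z_t^*\|$, \eqref{eq:contract} gives
\begin{align}
d_{t+1}\le d_t-\psi_{h_t}(d_t)+V_{t+1}. \label{eq:drec}
\end{align}
Induction yields $d_t\le r_t$. At an interior NE we have $F_t(z_t^*)=0$, so \eqref{eq:gap} completes \eqref{eq:main}.

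For (i), let $\limsup_tV_t\le V$ with $V\ge0$, and put $R=\psi_h^{-1}(V)$. Fix $R'>R$. For some $\epsilon>0$ and all large $t$, we have $V_{t+1}\le\psi_h(R')-\epsilon$. From then on, $r_t$ falls by at least $\epsilon$ in each round in which it exceeds $R'$. Once $r_t\le R'$, monotonicity keeps it there. Hence $\limsup_tr_t\le R$, and
\[
\limsup_{T\to\infty}\RegF\le\frac{LR^2}{2(1-\rho)}.
\]
If $V=0$, then $R=0$. Otherwise $R=V(24K\ell(R))^k$, so
\[
\ell(R)\le\ell(V)+2\ln(24K)+2\ln\ell(R)\le4\ell(V)+\tfrac34\ell(R).
\]
Here we used $2\ln(24K)\le3\ln(5K)$ for $K\ge9$, and $2\ln u\le\frac34u$ for $u>0$. Thus $\ell(R)\le16\ell(V)$, which gives \eqref{eq:limsup}.

For (ii), we have $d_0\le h_0$. If $d_t\le h_t$, then \eqref{eq:drec} and monotonicity give
\[
d_{t+1}\le h_t-\psi_{h_t}(h_t)+\bar V_{t+1}=qh_t+\bar V_{t+1}.
\]
Since also $d_{t+1}\le D$, we get $d_{t+1}\le h_{t+1}$. Finally, $h_t\le q^tD+\sum_{i=1}^tq^{t-i}\bar V_i$, and \eqref{eq:gap} gives \eqref{eq:tuned}.\hfill$\blacksquare$

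\section{Proof of Theorem~\ref{thm:queries}}\label{app:queries}
We first treat one round.

{\em Claim.} Let $O_1,O_2\subset\R^{n_x+n_y}$ be nonempty and open. For every deterministic rule making $m$ adaptive queries, there are two quadratic payoffs that satisfy Assumptions~\ref{ass:strong} and~\ref{ass:smooth}, give identical values and gradients at the queries, and have their stationary points in $O_1$ and $O_2$, respectively.

By rescaling $x$ and $y$, we may assume that $\mu_x=\mu_y=1$. By translation, we may assume that the first query is the origin. For $\sigma=1,2$, we use
\[
f^\sigma(x,y)=\ip{g^x}x-\ip{g^y}y+\tfrac12\|x\|^2-\tfrac12\|y\|^2+x^\top B_\sigma y,
\]
with a common vector $g=(g^x,g^y)$. The stationary point of $f^\sigma$ is $-\zeta_\sigma$, where
\[
\zeta_\sigma=(\xi_\sigma,\eta_\sigma)=(I+J(B_\sigma))^{-1}g.
\]
After $i$ queries, we maintain subspaces $U\subset\R^{n_x}$ and $W\subset\R^{n_y}$, both of dimension $i-1$, with these properties:
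\begin{itemize}
\item[(P1)] all queries so far lie in $U\times W$;
\item[(P2)] $(B_1-B_2)W=0$ and $(B_1-B_2)^\top U=0$;
\item[(P3)] $-\zeta_\sigma\in O_\sigma$, $\xi_\sigma\notin U$ and $\eta_\sigma\notin W$, for $\sigma=1,2$.
\end{itemize}
Call a matrix $C$ {\em hidden} if $CW=0$ and $C^\top U=0$. By (P1), adding a hidden matrix to $B_\sigma$ changes none of the earlier answers. In particular, (P2) shows that $f^1$ and $f^2$ give the same answers.

For $i=1$, choose linearly independent vectors $\zeta_\sigma\in-O_\sigma$ whose four blocks are nonzero. Choose $g$ with $\ip g{\zeta_\sigma}=\|\zeta_\sigma\|^2$ for both $\sigma$. Lemma~\ref{lem:skew} provides $B_\sigma$ with $J(B_\sigma)\zeta_\sigma=g-\zeta_\sigma$. Then (P1)--(P3) hold with $U=\{0\}$ and $W=\{0\}$. This settles $m=1$.

Now let $1\le i<m$, so that $\dim U^\perp\ge3$ and $\dim W^\perp\ge2$. Choose unit vectors $u\in U^\perp$ and $v\in W^\perp$ such that the next query lies in $U'\times W'$, where $U'=U+\R u$ and $W'=W+\R v$. Let $H=U^\perp\times W^\perp$. A bar denotes orthogonal projection onto $H$, $U^\perp$ or $W^\perp$, as appropriate. We modify $B_1,B_2$ twice, each time by hidden matrices.

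{\em General position.} Fix $\sigma$, and let $A=I+J(B_\sigma)$. Define $Q:H\to H$ by $Qw=\overline{A^{-1}w}$. Since $\ip{Qw}w=\|A^{-1}w\|^2$, the map $Q$ is invertible, and the quadratic form of $Q^{-1}$ is positive definite. The set
\[
\mathcal E=\{\omega\in H:\ \ip{Q^{-1}(\bar\zeta_\sigma-\omega)}{\omega}=0\}
\]
contains the distinct points $0$ and $\bar\zeta_\sigma$, so it is the surface of a full-dimensional ellipsoid in $H$.

By (P3), every $\omega\in\mathcal E$ near $\bar\zeta_\sigma$ has two nonzero blocks. Lemma~\ref{lem:skew}, applied within $H$, gives a hidden $C$ with $J(C)\omega=Q^{-1}(\bar\zeta_\sigma-\omega)$. Put
\[
\zeta'=\zeta_\sigma-A^{-1}Q^{-1}(\bar\zeta_\sigma-\omega).
\]
Then $\overline{\zeta'}=\omega$. Hence $J(C)\zeta'=J(C)\omega$, and $(A+J(C))\zeta'=g$. Replacing $B_\sigma$ by $B_\sigma+C$ thus replaces $\zeta_\sigma$ by $\zeta'$. If $\omega$ is close enough to $\bar\zeta_\sigma$, then $-\zeta'\in O_\sigma$.

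No nonempty relatively open part of $\mathcal E$ is covered by finitely many proper subspaces of $H$. We apply this construction first to $\sigma=1$ and then to $\sigma=2$. Since $\dim U^\perp\ge3$ and $\dim W^\perp\ge2$, we can arrange that
\begin{equation}\label{eq:generic}
\begin{split}
&u,\bar\xi_1,\bar\xi_2\ \text{are linearly independent},\\
&\text{any two of }v,\bar\eta_1,\bar\eta_2\ \text{are linearly independent}.
\end{split}
\end{equation}

{\em Matching the next answer.} Let $\mathcal C_\sigma$ be the space of hidden matrices $C$ with $C\bar\eta_\sigma=0$ and $C^\top\bar\xi_\sigma=0$. Adding such a matrix to $B_\sigma$ leaves $\zeta_\sigma$ unchanged. Consider the subspace
\[
S=\{(Cv,C^\top u):\ C\in\mathcal C_1+\mathcal C_2\}\subset H.
\]
Suppose that $(a,b)\in H$ is orthogonal to $S$. Then the matrix $av^\top+ub^\top$ is orthogonal to each $\mathcal C_\sigma$. Let $\Pi$ and $\Pi'$ be the projections onto the orthogonal complements of $\bar\xi_\sigma$ in $U^\perp$ and of $\bar\eta_\sigma$ in $W^\perp$. Orthogonality to $\mathcal C_\sigma$ means that
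\[
(\Pi a)(\Pi'v)^\top+(\Pi u)(\Pi'b)^\top=0.
\]
By \eqref{eq:generic}, $\Pi u$ and $\Pi'v$ are nonzero. Hence there are scalars $\gamma_\sigma,a_\sigma,b_\sigma$ with
\[
a=\gamma_\sigma u+a_\sigma\bar\xi_\sigma,\qquad b=-\gamma_\sigma v+b_\sigma\bar\eta_\sigma,\qquad\sigma=1,2.
\]
The first line of \eqref{eq:generic} forces $\gamma_1=\gamma_2$ and $a_1=a_2=0$. The second then forces $b_1=b_2=0$. Thus $(a,b)$ is a multiple of $(u,-v)$, and $S$ contains every vector of $H$ that is orthogonal to $(u,-v)$.

The matrix $\Delta=B_1-B_2$ is hidden, so $(\Delta v,\Delta^\top u)$ is such a vector. We can therefore add matrices from $\mathcal C_1$ and $\mathcal C_2$ to $B_1$ and $B_2$ so that $(B_1-B_2)v=0$ and $(B_1-B_2)^\top u=0$. Now (P1) and (P2) hold for $U',W'$, and (P3) follows from \eqref{eq:generic}. Induction proves the Claim.

To prove the theorem, fix interior points $z^1,z^2$ of $\Z$ with $\|z^1-z^2\|>D/2$. In round $t$, apply the Claim to open balls around these points of radius at most $\frac12\min\{\bar V_t,\bar V_{t+1}\}$. Take them small enough to lie in $\Z$ and to be at distance at least $D/2$ from each other. This produces two payoff sequences with interior NEs and $V_t\le\bar V_t$, on which the algorithm makes the same plays. By \eqref{eq:gap}, the two gaps in any round sum to at least $\frac\mu4(D/2)^2$. The two regrets thus sum to at least $\mu D^2(1-\rho^T)/(16(1-\rho))$, and one of the sequences has the stated property.\hfill$\blacksquare$

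\section{Proof of Theorem~\ref{thm:log}}\label{app:log}
Let $C_1$ be an absolute constant specified below, and set
\[
\nu=\frac{L+\mu}2,\qquad N=\frac12\ln\frac1V,\qquad \epsilon=\frac{C_1(L+\mu)}{(L-\mu)N},\qquad R=\frac V{\epsilon^2}.
\]
Choose $V_0$ so that $N\ge1$, $\epsilon\le1$ and $R\le1/4$ for all $V\le V_0$. We first specify the answers, then the NEs, and finally the payoffs.

{\em Answers.} Call a unit vector of $\R^n\times\R^n$ balanced if both of its blocks have norm $1/\sqrt2$. In round $t\le T$, the play $z_t$ and the query $w_t$ are determined by the earlier answers. Choose a balanced vector $u_t$ that is blockwise orthogonal to all $z_s,w_s$ with $s\le t$ and to all $u_s$ with $s<t$. Starting from $c_{-1}=0$, put
\[
c_t=(1-V)c_{t-1}+\epsilon Ru_t,\qquad p_t=w_t-c_t.
\]
Since $\ip{p_t}{u_t}=-\epsilon R$, we have $\|p_t\|\ge\epsilon R$. Answer the query with
\[
g_t=\nu\big(1+R^2/\|p_t\|^2\big)p_t.
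\]
After round $T$, choose a balanced $u_{T+1}$ that is blockwise orthogonal to all $z_s,w_s,u_s$ with $s\le T$. All these choices are possible because $n\ge3T+4$.

{\em Equilibria.} Define $o_T=u_{T+1}$ and, backwards in time, $o_{t-1}=(o_t+\epsilon u_t)/\sqrt{1+\epsilon^2}$. Each $o_t$ is a unit combination of $u_{t+1},\ldots,u_{T+1}$. It is therefore balanced and blockwise orthogonal to $z_t$, $w_t$ and $c_t$. Put
\[
z_t^*=c_t+Ro_t.
\]
Then $\|z_t-z_t^*\|\ge R$. Orthogonality of the $u_s$ gives
\[
\|c_t\|^2\le\frac{\epsilon^2R^2}{1-(1-V)^2}\le\frac{\epsilon^2R^2}V=R\le\frac14.
\]
Hence $\|z_t^*\|\le3/4$, and $z_t^*$ is interior. Moreover,
\[
z_t^*-z_{t-1}^*=-Vc_{t-1}+R\big(\sqrt{1+\epsilon^2}-1\big)o_{t-1},
\]
so $V_t\le V/2+R\epsilon^2/2=V$.

{\em Payoffs.} Fix $t$, and let $\zeta_t=w_t-z_t^*=p_t-Ro_t$. Both blocks of $\zeta_t$ have norm at least $R/\sqrt2$. The vector $g_t/\nu-\zeta_t=R^2p_t/\|p_t\|^2+Ro_t$ is orthogonal to $\zeta_t$. By Lemma~\ref{lem:skew}, there is $B$ with
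\begin{align}
\nu\big(\zeta_t+J(B)\zeta_t\big)=g_t,\qquad\|B\|\le2\sqrt{1+R^2/\|p_t\|^2}. \label{eq:fit}
\end{align}
In the coordinates $\zeta=(\xi,\eta)=z-z_t^*$, define
\[
f_t(z)=\nu\Big(\tfrac12\|\xi\|^2-\tfrac12\|\eta\|^2+\varphi(\zeta)\,\xi^\top B\eta\Big),
\]
where $\varphi$ is chosen as follows.

If $\|p_t\|\ge R$, take $\varphi=1$. Assumptions~\ref{ass:strong} and~\ref{ass:smooth} hold, and $\|B\|\le3$. Thus $\|F_t\|\le4\nu(\sqrt2+3/4)\le9L$ on $\Z$.

If $\|p_t\|<R$, then $\|B\|\le3/\epsilon$ and $\|\zeta_t\|<2R$. Fix a smooth function $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Take
\[
\varphi(\zeta)=\vartheta\Big(\frac1N\ln\frac{\|\zeta\|}{2R}\Big),\qquad\varphi(0)=1.
\]
For a constant $C_0$ depending only on $\vartheta$, we have $\|\nabla\varphi\|\le C_0/(N\|\zeta\|)$ and $\|\nabla^2\varphi\|\le C_0/(N\|\zeta\|^2)$. Since $\xi^\top B\eta$ is linear in $\xi$,
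\[
\big\|\nabla^2_{\xi\xi}(\varphi\,\xi^\top B\eta)\big\|\le|\xi^\top B\eta|\,\|\nabla^2\varphi\|+2\|B\eta\|\,\|\nabla\varphi\|\le\frac{9C_0}{\epsilon N},
\]
and the same bound holds for $\eta$. With $C_1=9C_0$, the right-hand side equals $(L-\mu)/(L+\mu)$. Hence the spectra of $\nabla^2_{xx}f_t$ and $-\nabla^2_{yy}f_t$ lie in $[\mu,L]$.

In this second case, the coupling term vanishes unless $\|\zeta\|\le2R\exp(N)=2\sqrt V/\epsilon^2$. Its gradient therefore has norm at most $6(1+C_0)\sqrt V/\epsilon^3$, which is below $1$ after decreasing $V_0$. So $\|F_t\|\le9L$ again.

In both cases, $\nabla f_t(z_t^*)=0$, so $z_t^*$ is the NE. Also, $\varphi=1$ near $\zeta_t$, so \eqref{eq:fit} gives $F_t(w_t)=g_t$. The payoffs thus reproduce all the answers. By \eqref{eq:gap}, each gap is at least $\mu R^2/2$. Since $R$ is a constant multiple of $V\ln^2(1/V)$, with a constant depending only on $L/\mu$, summing with the weights $\rho^{T-t}$ completes the proof.\hfill$\blacksquare$

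\end{document}
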